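# Simulation vs. Data Collection: BICO Can Only Go Wrong at a Corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a simulator are estimated from data, a user must divide a budget between simulation and data collection. The BICO algorithm of Ungredda, Pearce and Branke does so by always taking the action with the largest one-step value of information. We ask for which solution spaces this rule finds the true optimum. In the Gaussian model of their experiments, and for every compact solution space with non-empty interior, we prove that BICO is consistent if and only if the space has no corner. It is consistent on a disc or a cylinder, but not on a square or an interval. More precisely, almost every run either learns the true inputs and the true optimum, or freezes at a corner after finitely many steps. On boxes and smooth domains, a run that does not freeze has opportunity cost at most $t^{-1+o(1)}$ after $t$ actions, and no algorithm has a better exponent.

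**Keywords:** Input Uncertainty, Simulation Optimisation, Value of Information, Consistency

## 1 Introduction

A solution found by optimising a simulator is only as reliable as the simulator's inputs. When these inputs can be refined by buying real observations, each unit of budget has two competing uses. Ungredda, Pearce and Branke (2020) proposed Bayesian Information Collection and Optimisation (BICO), which values both uses by the expected gain in predicted performance and chooses the better one.

Nothing forces BICO to keep buying data. An observation has value only if it could change the recommendation, and that is judged by a surrogate trained on BICO's own simulations. The algorithm may therefore stop collecting data because one observation is too weak to matter, or because it has never discovered that the inputs matter.

In this paper, we show that whether this happens depends on the shape of the solution space. Data collection can stop only when the recommendation sits at a corner, and every corner traps the algorithm with positive probability. Away from corners, on boxes and smooth domains, the unmodified algorithm converges at essentially the best possible rate.

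Section 2 reviews related work and Section 3 defines the problem. Section 4 recalls the algorithm and states our results, Section 5 discusses examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 LITERATURE REVIEW

BICO is a Knowledge Gradient (KG) policy. Frazier, Powell and Dayanik (2009) prove consistency of KG on finite sets. Bect, Bachoc and Ginsbourger (2019) treat continuous Gaussian processes on any compact metric space, and we borrow their martingale argument that the value of information vanishes. Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2018) extend KG to averages over uncertain inputs, the latter proving consistency for finite sums with fixed weights. The shape of the domain plays no role in these results.

It is well known that a single observation can be worthless. Frazier and Powell (2010) study the consequences of a non-concave value of information, and Goldberger and Rudi (2026) discuss how KG gets stuck under binary feedback. Closest to our geometric idea, De Lara and Gossner (2020) show, for one decision with known payoffs, that information has no value exactly when all posteriors stay in a normal cone of the set of payoff vectors. In our problem the payoffs are unknown, and learning them competes with learning the state.

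Few guarantees cover active collection of input data. Ungredda et al. (2020) state that BICO is consistent on discrete solution spaces, a claim we revisit in Section 5. Song and Kim (2025) give a different, strongly consistent procedure for finitely many solutions, with large-deviation rates. We know of no earlier consistency theorem or rate for BICO on a continuous solution space.

## 3 PROBLEM FORMULATION

Solutions lie in a compact set $X\subset\mathbb R^D$ with at least two points. Parameters lie in a product $A=A_1\times\dots\times A_J$ of non-degenerate compact intervals. We write $z=(x,a)$ and $d=D+J$.

The target function $\theta$ is a centred Gaussian process on $\mathbb R^d$ with squared exponential covariance $e^{-|z-z'|^2/2}$. Other known amplitudes and length scales reduce to this case by rescaling. The true parameter $a^*$ is uniform on $A$ and independent of $\theta$. There are two kinds of action:

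- A *simulation* at $z\in X\times A$ costs $c_f$ and returns $\theta(z)$ plus $N(0,\sigma^2)$ noise.
- A *query* of source $s\in\{1,\dots,J\}$ costs $c_s$ and returns $a^*_s$ plus $N(0,\tau_s^2)$ noise.

All costs and variances are positive, and all noise is independent. We regard the observations of each source as drawn in advance and revealed in order. This is the model of the GP-generated experiments of Ungredda et al. (2020).

Let $x^*$ be the almost surely unique maximiser of $\theta(\cdot,a^*)$ on $X$. The opportunity cost of a solution is
$$OC(x)=\theta(x^*,a^*)-\theta(x,a^*).$$
An algorithm that recommends $x_t$ after $t$ actions is *consistent* if $OC(x_t)\to0$ almost surely. The budget spent is within constant factors of $t$.

## 4 The BICO Algorithm

### 4.1 Statistical Models

Let $\mathscr F_t$ be the history of the first $t$ actions, of which $m_s(t)$ are queries of source $s$. Write $\mathbb E_t$ for expectation given $\mathscr F_t$. Given $\mathscr F_t$, the function $\theta$ is Gaussian with mean $\mu_t$ and covariance $k_t$, and is independent of $a^*$.

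The posterior $\pi_t$ of $a^*$ is a product measure. Its $s$-th factor is $N(\bar r_{t,s},\tau_s^2/m_s(t))$ truncated to $A_s$, where $\bar r_t$ is the vector of sample means. The factor is uniform if $m_s(t)=0$.

### 4.2 Predicted Performance and Value of Information

The recommendation $x_t$ maximises $G_t(x)=\int\mu_t(x,a)\,\pi_t(da)$ over $X$. The value of an action is
$$\mathrm{VoI}_t(\text{action})=\frac{\mathbb E_t[\max_XG_{t+1}\mid\text{action}]-\max_XG_t}{\text{cost of the action}}.$$
A simulation at $z$ gives $G_{t+1}=G_t+Zu_{t,z}$, where $Z\sim N(0,1)$ and
$$u_{t,z}(x)=\frac{\int k_t((x,a),z)\,\pi_t(da)}{\sqrt{k_t(z,z)+\sigma^2}}.$$
After a fixed, possibly empty, list of initial actions, BICO always takes an action of largest value. We denote that value by $\lambda_t$. Ties are broken by any measurable rule.

### 4.3 Properties of BICO

**Definition.** A point $x_0\in X$ is a *corner* if there is a vector $v$ such that $v\cdot(x-x_0)\le-|x-x_0|$ for all $x\in X$ near $x_0$.

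Isolated points and vertices of polytopes are corners. A point is not a corner if some regular $C^1$ curve in $X$ passes through it. Our first result says that corners are the only obstacle to learning.

**Theorem 1.** *Let $X$ have non-empty interior. Almost surely, at least one of the following holds.*

*(i) Every source is queried infinitely often, $\pi_t\to\delta_{a^*}$ weakly, and $x_t\to x^*$.*

*(ii) The recommendation $x_t$ equals one fixed corner for all large $t$.*

Conversely, every corner is an obstacle.

**Theorem 2.** *Let $x_0$ be a corner of $X$, where $X$ need not have interior. For any initial actions, costs and noise variances, the following event has positive probability: BICO makes no query after the initial actions, $x_t=x_0$ for all large $t$, and $OC(x_0)>0$.*

**Corollary.** *If $X$ has non-empty interior, then BICO is consistent if and only if $X$ has no corner.*

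On regular domains the alternative in Theorem 1 is quantitative.

**Theorem 3.** *Let $X$ be a full-dimensional box, or the closure of a bounded open set with $C^\infty$ boundary. Almost surely, either (ii) holds or*
$$OC(x_t)\le t^{-1+o(1)}\qquad\text{and}\qquad m_s(t)=t^{1-o(1)}\quad\text{for every }s.$$
*Every algorithm has $\limsup_t t\,OC(x_t)>0$ almost surely on the event that $x^*$ is not a corner.*

The main difficulty is that simulations are rewarded only for learning an average of $\theta$ over $a$, whereas the value of a query depends on how $\theta$ varies with $a$. We show that BICO learns suitable averages at a polynomial rate (Lemma 2), and that this is impossible without also learning the integrand (Lemma 1).

## 5 RESULTS AND DISCUSSION

### 5.1 Solution Spaces without Corners

For $D\ge2$, BICO is consistent on every bounded domain with $C^1$ boundary. Edges are harmless, since a solid cylinder has no corner either. On a ball, the rate in Theorem 3 holds almost surely.

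A box with $D\ge2$ can be repaired by replacing it with the union of the balls of a small radius $\varepsilon$ that it contains. BICO is consistent on this rounded box. Its limiting loss relative to the original box is at most $\varepsilon\sqrt D\max|\nabla_x\theta|$.

### 5.2 Intervals and Finite Sets

Ungredda et al. (2020) experiment on $X=[0,100]$. There, BICO either freezes at an endpoint or converges at the rate in Theorem 3.

Every point of a finite set is a corner, so Theorem 2 contradicts the consistency statement in their 2020 preprint. Their argument infers from $\mathrm{VoI}_t(s)=0$ that a query would leave the posterior unchanged. However, zero value only means that the current recommendation would remain optimal.

## 6 CONCLUSION

We have characterised the solution spaces with interior on which BICO is consistent, and obtained the optimal almost sure exponent away from corners on regular domains. The results assume a correctly specified model, fixed hyperparameters and exact computation of the value of information. The rate is pathwise and does not bound the expected opportunity cost. Estimated hyperparameters, other likelihoods, and the size of the trapping probability are left for future work.

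## A Appendix

### A.1 Learning an Integral and Its Integrand

Fix a closed cube $K$ whose interior contains $X\times A$. All $C^j$ norms are taken over $K$, or over its projection for functions of $x$. We write $\operatorname{osc}$ for the maximum minus the minimum over $X$. Positive constants $c,C$ may change between lines. In A.3 and A.5 they may depend on the sample path, but never on time.

We use three published facts. In the first, $k_n$ is the posterior covariance given simulations at $z_1,\dots,z_n$.

**(F1)** For any points in $K$, $\sum_{n<N}k_n(z_{n+1},z_{n+1})\le C(\log N)^{d+1}$ (Srinivas et al. 2010, Lemma 5.3 and Theorem 5). Hence, once $N$ exceeds a threshold independent of the points, some $n\in[N/2,N)$ has $k_n(z_{n+1},z_{n+1})^{1/2}\le n^{-1/3}$.

**(F2)** A continuous Gaussian process on a compact metric space almost surely has a unique maximiser, provided its increments between distinct points have positive variance (Kim and Pollard 1990, Lemma 2.6).

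**(F3)** Consider a smooth Gaussian field on a $p$-dimensional manifold, with non-singular covariance at each point. If it takes values in $\mathbb R^{p+1}$, it almost surely has no zero. If it takes values in $\mathbb R^p$, it almost surely has no zero with singular derivative (Azaïs and Wschebor 2009, Propositions 6.11 and 6.5, applied in charts).

The reproducing kernel Hilbert space $H$ of the prior has the orthonormal basis $e_\alpha(z)=e^{-z\cdot z/2}z^\alpha/\sqrt{\alpha!}$. Let $h_N$ be the projection of $h$ onto the terms with $|\alpha|\le N$. For complex $|z|\le R$, Cauchy–Schwarz gives
$$|h(z)-h_N(z)|^2\le\|h\|_H^2\,e^{R^2}\sum_{i>N}R^{2i}/i!.$$
By Cauchy's estimates, for every $j$ and every $\beta>0$,
$$\|h-h_N\|_{C^j}\le C_{j,\beta}\,\beta^N\|h\|_H.\tag{1}$$
So $H$ consists of entire functions and embeds compactly in $C^j(K)$. It is dense there because polynomials are.

For a design $z_1,\dots,z_n$, the posterior covariance is the reproducing kernel of $H$ under the norm
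$$\|h\|_n^2=\|h\|_H^2+\sigma^{-2}\sum_{i\le n}h(z_i)^2.$$
For a continuous linear functional $L$ on $C^1(K)$, the posterior standard deviation of $L\theta$ is therefore
$$\mathrm{sd}_n(L)=\sup\{|Lh|:\|h\|_n\le1\}.\tag{2}$$
We write $\|\cdot\|_t$ and $\mathrm{sd}_t$ for the design in use at time $t$.

**Lemma 1.** *The following hold uniformly over designs of $n\ge2$ points and functionals $L$ of norm at most $2$ on $C^1(K)$.*

*(a) If $X$ has non-empty interior and $0<\varepsilon<1$, then*
$$\mathrm{sd}_n(L)^2\le C_\varepsilon\max_{z\in X\times A}|\mathrm{Cov}_n(L\theta,\theta(z))|^{1-\varepsilon}.$$

*(b) For every polynomial $p$ and every $h\in H$,*
$$|L(ph)|\le C_p(\log n)^{(\deg p)/2}\big(\mathrm{sd}_n(L)+1/n\big)\|h\|_n.$$

*Proof.* (a) Put $v=\mathrm{Cov}_n(L\theta,\theta(\cdot))$ and $\delta=\max_{X\times A}|v|$. Then $Lv=\mathrm{sd}_n(L)^2$ and $\delta\le\|v\|_H\le\|v\|_n=\mathrm{sd}_n(L)\le C$.

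The set $X\times A$ contains a cube $Q$. The inequalities of Chebyshev and Markov, applied in each variable, give $\Lambda>1$ such that $\|q\|_{C^1}\le C\Lambda^N\max_Q|q|$ for polynomials $q$ of degree at most $N$. Apply this to $e^{|z|^2/2}v_N$ and use (1) to get
$$\|v\|_{C^1}\le C_\beta\Lambda^N(\delta+\beta^N).$$
Take $\beta=\Lambda^{-1/\varepsilon}$ and the least $N\ge0$ with $\beta^N\le\delta$, or let $N\to\infty$ if $\delta=0$. This gives $\|v\|_{C^1}\le C\delta^{1-\varepsilon}$.

(b) Take $N=\lceil\log n\rceil$ and $g=ph_N$. Multiplication by the $i$-th coordinate sends $e_\alpha$ to $\sqrt{\alpha_i+1}$ times another basis vector, so $\|g\|_H\le C_pN^{(\deg p)/2}\|h\|_H$. By (1), $\|g-ph\|_{C^1}\le C_p\|h\|_H/n$. As $p$ is bounded on $K$, it follows that $\|g\|_n\le C_pN^{(\deg p)/2}\|h\|_n$. Now apply (2) to $g$. ∎

### A.2 Value of Information for Simulation Data

For $\Delta,b\ge0$ let $\psi(\Delta,b)=\mathbb E(bZ-\Delta)^+$. This function is homogeneous of degree one, decreasing in $\Delta$, convex and strictly increasing in $b$, and at most $b$.

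Fix $t$, and put $\Delta(x)=G_t(x_t)-G_t(x)$ and $b_z(x)=|u_{t,z}(x)-u_{t,z}(x_t)|$. There is an absolute constant $\kappa$ such that
$$\max_x\psi(\Delta(x),b_z(x))\le c_f\mathrm{VoI}_t(z)\le\max_x\psi(\Delta(x),\kappa b_z(x)).\tag{3}$$
The first inequality follows by restricting the maximum of $G_{t+1}$ to $\{x_t,x\}$. For the second, let $\bar\Phi$ be the normal tail function. For $\zeta\ge0$ we have $\psi(\Delta,2b)\ge(b\zeta-\Delta)^+\bar\Phi(\zeta/2)$. Hence
$$c_f\mathrm{VoI}_t(z)\le\mathbb E\max_x\big(|Z|b_z(x)-\Delta(x)\big)^+\le\kappa_0\max_x\psi(\Delta(x),2b_z(x)),$$
where $\kappa_0=\mathbb E[1/\bar\Phi(|Z|/2)]\in(1,\infty)$. Convexity gives (3) with $\kappa=2\kappa_0$.

Define
$$L_t^{x,x'}h=\int\big(h(x,a)-h(x',a)\big)\pi_t(da),\qquad\omega_t=\max_{z\in X\times A}\operatorname{osc}u_{t,z}.$$
Applying $L_t^{x,x'}$ to its own covariance function, and using (3), we obtain
$$\mathrm{sd}_t(L_t^{x,x'})^2\le C\omega_t,\qquad c_f\max_z\mathrm{VoI}_t(z)\ge\psi(\operatorname{osc}G_t,\omega_t/2).\tag{4}$$
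By (2), this standard deviation is positive for $x\ne x'$. So some simulation always has positive value. Also $\|k_t(\cdot,z)\|_H\le k_t(z,z)^{1/2}$, which gives
$$\|u_{t,z}\|_{C^2}\le Ck_t(z,z)^{1/2}\le C.\tag{5}$$

**Lemma 2.** *Suppose BICO chooses at time $t$ to simulate at a point with posterior standard deviation $\eta$. There is $x'\in X\setminus\{x_t\}$ such that, with $\delta=|x'-x_t|$, $\gamma=\Delta(x')/\delta$ and $L=L_t^{x',x_t}/\delta$,*
$$\text{(a) }\lambda_t\le C\delta\eta,\qquad\text{(b) }\max_{z\in X\times A}|\mathrm{Cov}_t(L\theta,\theta(z))|\le C\eta,\qquad\text{(c) }\gamma\,\omega_t\le C\eta\operatorname{osc}G_t.$$

*Proof.* Let $x'$ attain the right side of (3) for the chosen point. Since $\lambda_t>0$, we have $x'\ne x_t$. By (5), $c_f\lambda_t\le\psi(\delta\gamma,C\delta\eta)$, which gives (a).

For every $z$, (3) gives $\psi(\delta\gamma,b_z(x'))\le c_f\lambda_t$. Thus $b_z(x')\le C\delta\eta$, which is (b).

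For (c), suppose $\gamma>0$ and put $R=\operatorname{osc}G_t\ge\delta\gamma$. By (4) and homogeneity,
$$\psi(R,\omega_t/2)\le\psi(\delta\gamma,C\delta\eta)\le\psi(R,CR\eta/\gamma).\qquad∎$$

### A.3 BICO Convergence

By martingale convergence in Banach spaces, $\mu_t\to\mu_\infty=\mathbb E[\theta\mid\mathscr F_\infty]$ in $C^3(K)$ almost surely. The $s$-th factor of $\pi_t$ is eventually constant if source $s$ is queried finitely often, and otherwise tends to $\delta_{a_s^*}$. So $\pi_t\to\pi_\infty$ weakly, and $G_t\to G_\infty=\int\mu_\infty(\cdot,a)\pi_\infty(da)$ in $C^2$. Put
$$\Theta=\int\theta(\cdot,a)\pi_\infty(da),\qquad H_0=\{h\in H:\sup_t\|h\|_t<\infty\}.$$
When a finitely queried source $s$ is fixed, a superscript $r$ on $\pi$, $G$ or $\Theta$ means that the parameter distribution has been updated with one more observation $r$ from $s$.

**Lemma 3.** *Almost surely, the following hold.*

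*(a) Every continuous linear functional on $C^3(K)$ that vanishes on $H_0$ vanishes at $\theta-\mu_\infty$.*

*(b) We have $\lambda_t\to0$, there are infinitely many simulations, and $\int h(\cdot,a)\pi_\infty(da)$ is constant on $X$ for all $h\in H_0$.*

*(c) The difference $G_\infty-\Theta$ is constant on $X$, and $x_t$ converges to the unique maximiser $x_\infty$ of $\Theta$.*

*(d) For every finitely queried source and every $x$, the vectors $\nabla\Theta^r(x)$, $r\in\mathbb R$, span $\mathbb R^D$.*

*Proof.* (a) The conditional covariance $k_\infty$ of $\theta$ given $\mathscr F_\infty$ is the limit of $k_t$. For $t'\le t$ we have $\|k_t(\cdot,z)\|_{t'}\le1$. Taking weak limits in $H$ shows that $k_\infty(\cdot,z)\in H_0$.

Work under the conditional law given $\mathscr F_\infty$. If a functional $\ell$ annihilates every $k_\infty(\cdot,z)$, then $\ell(\theta-\mu_\infty)$ is uncorrelated with every value of $\theta-\mu_\infty$. It is then uncorrelated with itself, and so vanishes almost surely. By separability, the closed span of the $k_\infty(\cdot,z)$ is the common kernel of countably many such $\ell$. Hence $\theta-\mu_\infty$ lies in the closure of $H_0$.

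(b) The expected increase of $\max G_t$ in one step is at least $c\,\mathbb E\lambda_t$, while $\mathbb E\max G_t\le\mathbb E\max_K|\theta|$. Hence $\sum_t\lambda_t<\infty$. By (4), $\omega_t\to0$ and $\mathrm{sd}_t(L_t^{x,x'})\to0$. By (2), $L_t^{x,x'}h\to0$ for $h\in H_0$, which is the last assertion. Finitely many simulations would give $H_0=H$, contradicting this assertion and the density of $H$.

(c) The first assertion follows from (a) and (b). The measure $\pi_\infty$ is one of countably many candidates, indexed by the final query counts in $\{0,1,\dots,\infty\}^J$. Each candidate depends only on $a^*$ and the data sequences, so is independent of $\theta$. Apply (F2) to each. Uniform convergence of $G_t$ then gives $x_t\to x_\infty$.

(d) Again fix a candidate and condition on it. The measures $\pi_\infty^r$, $r=1,\dots,2D$, are linearly independent, so their Gram matrix under the Gaussian kernel is non-singular. For every $x$ and unit vector $w$, this matrix is the covariance of $(w\cdot\nabla\Theta^r(x))_{r=1}^{2D}$. The pairs $(x,w)$ form a manifold of dimension $2D-1$. By (F3) the field has no zero. ∎

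*Proof of Theorem 1.* If all sources are queried infinitely often, Lemma 3(c) gives (i). Suppose that source $s$ is queried finitely often. Its predictive density is eventually a fixed positive function $\nu$, and
$$c_s\mathrm{VoI}_t(s)=\int\big(\max_XG_t^r-G_t^r(x_t)\big)\nu(r)\,dr,\qquad G_\infty=\int G_\infty^r\,\nu(r)\,dr.\tag{6}$$
In $C^1$, we have $G_t^r\to G_\infty^r$, and the limit is bounded and continuous in $r$. Since $\lambda_t\to0$, Fatou's lemma shows that $x_\infty$ maximises every $G_\infty^r$.

By (F1), there are infinitely many simulation times with $\eta\le n^{-1/3}$, where $n$ counts the simulations so far. Along these times, take $x'_t,\delta_t,\gamma_t,L_t$ from Lemma 2.

*Step 1: $\liminf\gamma_t>0$.* Otherwise, pass to a subsequence on which $\gamma_t\to0$ and $(x'_t-x_t)/\delta_t\to w$. Uniqueness of $x_\infty$ forces $x'_t\to x_\infty$, and so $w\cdot\nabla G_\infty(x_\infty)=0$.

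Since $\mathrm{VoI}_t(s)\le\lambda_t$, Lemma 2(a) and (6) give
$$\int\Big(\frac{G_t^r(x'_t)-G_t^r(x_t)}{\delta_t}\Big)^+\nu(r)\,dr\le C\eta\to0.$$
Thus $w\cdot\nabla G_\infty^r(x_\infty)\le0$ for all $r$. These numbers average to zero and are continuous in $r$, so they all vanish.

Lemmas 2(b) and 1(a) give $\mathrm{sd}_t(L_t)^2\le Cn^{-1/6}$. By Lemma 1(b), for every $h\in H_0$ and every polynomial $q(a)$,
$$\int q(a)\,w\cdot\nabla_xh(x_\infty,a)\,\pi_\infty(da)=\lim L_t(qh)=0.$$
So $w\cdot\nabla_xh(x_\infty,\cdot)$ vanishes on the support of $\pi_\infty$, which is also the support of $\pi_\infty^r$. Lemma 3(a) now gives $w\cdot\nabla\Theta^r(x_\infty)=w\cdot\nabla G_\infty^r(x_\infty)=0$ for all $r$. This contradicts Lemma 3(d).

*Step 2: the integrand is learned.* By Step 1, Lemma 2(c) and (4), we have $\mathrm{sd}_t(L_t^{x,x'})^2\le Cn^{-1/3}$ along our times. For distinct $x,x'\in X$, choose an affine function $\ell$ with $\ell(x)=1$ and $\ell(x')=0$. Lemma 1(b) with $p=\ell q$ gives $\int q(a)h(x,a)\pi_\infty(da)=0$ for all $h\in H_0$ and all polynomials $q$.

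Hence $h=0$ on $X\times\operatorname{supp}\pi_\infty$. Since $X$ has interior and $h$ is entire, $h=0$ on $\mathbb R^D\times\operatorname{supp}\pi_\infty$. By Lemma 3(a), $\nabla G_\infty^r(x_\infty)=\nabla\Theta^r(x_\infty)$ for all $r$.

*Step 3: the maximum is sharp.* We claim that for some $\gamma>0$,
$$G_\infty(x_\infty)-G_\infty(x)\ge\gamma|x-x_\infty|\qquad\text{for all }x\in X.\tag{7}$$
If not, there are points tending to $x_\infty$ with a limiting direction $w$ such that $w\cdot\nabla G_\infty(x_\infty)=0$. Since $x_\infty$ maximises $G_\infty^r$, each $w\cdot\nabla G_\infty^r(x_\infty)$ is non-positive. By (6) they all vanish, contradicting Step 2 and Lemma 3(d).

By (7), $x_\infty$ is a corner, with $v=2\nabla G_\infty(x_\infty)/\gamma$. The Lipschitz constant of $G_t-G_\infty$ is eventually below $\gamma$, and from then on $x_t=x_\infty$. ∎

### A.4 Every Corner Is a Trap

*Proof of Theorem 2.* We may place the initial queries first. Condition on their results, and call the resulting posterior $\pi$.

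*Step 1: the trap.* Let $\Pi$ consist of $\pi$ and all its updates by one observation from one source. The density of $a_1$ under any $\pi'\in\Pi$ is a monotone function times a factor lying between two fixed positive constants. Compare a short central interval $I\subset A_1$ with the side of $A_1$ on which the monotone function is larger. This gives $\pi'(a_1\in I)\le C|I|$ uniformly over $\Pi$. Fix $I$ so that this bound is at most $1/4$.

Choose a smooth $q(a_1)\in[-1,1]$ that equals $1$ outside $I$ and $-1$ on a subinterval $I'$. Then $\int q\,d\pi'\ge1/2$ for all $\pi'\in\Pi$. As $x_0$ is a corner, for large $M$ the function $f(x)=v\cdot(x-x_0)-M|x-x_0|^2$ is at most $-|x-x_0|$ on $X$. Define the seminorm
$$\|h\|_\circ=\sup_{a\in A,\ x\in X\setminus\{x_0\}}\frac{|h(x,a)-h(x_0,a)|}{|x-x_0|}\le\|h\|_{C^1}.$$
Choose $g\in H$ with $\|g-10fq\|_\circ\le1$. For every $\varepsilon>0$ we then have two implications.

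**(T1)** If $\pi_t=\pi$ and $\|\mu_t-\varepsilon g\|_\circ\le2\varepsilon$, then $\int(\mu_t(x_0,a)-\mu_t(x,a))\,d\pi'\ge\varepsilon|x-x_0|$ for all $x\in X$ and $\pi'\in\Pi$. So $x_t=x_0$, every query has value zero, and BICO simulates.

**(T2)** If $\|\theta-\varepsilon g\|_\circ\le2\varepsilon$ and $a_1^*\in I'$, then $OC(x_0)>0$.

*Step 2: a uniform learning statement.* Let $L^{x,x'}$ be defined using $\pi$. Fix $C_0,\delta>0$. We claim that for all sufficiently large $n$, every design of $n$ points with $\max_{x,x'}\mathrm{sd}_n(L^{x,x'})^2\le C_0n^{-1/3}$ satisfies
$$\|h\|_\circ\le\delta\|h\|_n\quad(h\in H),\qquad\mathbb E_n\|\theta-\mu_n\|_\circ\le\delta,\tag{8}$$
and so does every extension of the design.

Take any sequence of such designs with $n\to\infty$, and any functions $h^{(n)}$ with $\|h^{(n)}\|_n\le1$. These functions are relatively compact in $C^1$. By Lemma 1(b), every limit point $h$ has $L^{x,x'}(ph)=0$ for all polynomials $p$. As in Step 2 of A.3, $h=0$ on $X\times A$. By (2), $\max_{X\times A}k_n(z,z)\to0$ uniformly over these designs and their extensions.

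Next, for every $\delta'>0$ there are a finite set $\Xi\subset X\times A$ and a constant $C$ such that
$$\|h\|_\circ\le\delta'\|h\|_{C^2}+C\sum_{z\in\Xi}|h(z)|\qquad\text{for all }h\in C^2(K).$$
Otherwise, Arzelà–Ascoli would produce a function that vanishes on $X\times A$ and has seminorm at least $\delta'$. Apply this inequality to $h\in H$, using $\|h\|_{C^2}\le C\|h\|_n$. Apply it also to $\theta-\mu_n$, whose posterior law depends only on the design and satisfies $\mathbb E_n\|\theta-\mu_n\|_{C^2}\le2\mathbb E\|\theta\|_{C^2}$. This proves (8).

*Step 3: entering the trap.* Call the history *steered* if every simulation output so far satisfies $|y_i-\varepsilon g(z_i)|\le\varepsilon2^{-i}$. The posterior mean obeys
$$\langle\mu_t-\varepsilon g,h\rangle_t=\sigma^{-2}\sum_i(y_i-\varepsilon g(z_i))h(z_i)-\varepsilon\langle g,h\rangle_H.$$
With $M_0^2=\|g\|_H^2+\sigma^{-2}$, a steered history therefore has
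$$\|\mu_t-\varepsilon g\|_t\le\varepsilon M_0,\qquad\max|\mu_t|\le2\varepsilon M_0.\tag{9}$$
In particular, every query has value at most $C\varepsilon$. Directly from the definition,
$$\mathbb EZ^+\cdot\operatorname{osc}u_{t,z}-\operatorname{osc}G_t\le c_f\mathrm{VoI}_t(z)\le\mathbb EZ^+\cdot\operatorname{osc}u_{t,z}.\tag{10}$$
While $\pi_t=\pi$, testing (2) on $g$ and using (4) gives $\omega_t\ge c/(n+1)$ after $n$ simulations.

Put $\varepsilon=c_1/N$, with $c_1$ small and independent of $N$. By (10), along a steered history BICO reaches $N$ simulations without a query. At the steps it chooses, (5) and (10) give $\omega_t\le C\eta+C/N$.

By (F1) and (4), for large $N$ the hypothesis of Step 2 holds at some $n\in[N/2,N)$, with $C_0$ independent of $N$. Fix $N$, and hence $\varepsilon$, so that (8) holds with $\delta=1/M_0$. By (9), every longer steered history has $\|\mu_t-\varepsilon g\|_\circ\le\varepsilon$.

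*Step 4: staying in the trap.* As long as the history remains steered, (T1) shows that BICO keeps simulating, with $\gamma\ge\varepsilon$ in Lemma 2. So Lemma 2(c) and (9) give $\omega_t\le C\eta$.

Put $p_0=\pi(a_1\in I')>0$. By (F1), (4) and Step 2, there is a fixed later time $T$ at which every steered history satisfies $\mathbb E_T\|\theta-\mu_T\|_\circ\le\varepsilon p_0/2$. Each output has a positive conditional density, so the history is steered up to $T$ with positive probability.

The variables $\|\mu_t-\mu_T\|_\circ$, $t\ge T$, form a submartingale with last element $\|\theta-\mu_T\|_\circ$. By Doob's inequality, the conditional probability that any of them, including the last, exceeds $\varepsilon$ is at most $p_0/2$. So with conditional probability at least $p_0/2$, none does and $a_1^*\in I'$. On this event (T1) applies forever by induction, and (T2) gives $OC(x_0)>0$. ∎

### A.5 BICO Convergence Rate

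We use the following consequence of Lévy's martingale convergence theorem.

**(L)** For a filtration $(\mathscr G_j)$ and any events $E_j$,
$$\mathbb P(E_j\text{ infinitely often}\mid\mathscr G_\infty)\ge\limsup_j\mathbb P(E_j\mid\mathscr G_j).$$
Indeed, bound $\mathbb P(E_j\mid\mathscr G_j)$ by $\mathbb P(\bigcup_{i\ge l}E_i\mid\mathscr G_j)$, then let $j\to\infty$ and $l\to\infty$.

*Proof of Theorem 3.* Divide $X$ into finitely many strata: the relatively open faces of the box, or the interior and the boundary of the smooth domain. The corners are exactly the points of zero-dimensional strata. For a stratum $F$, let $\nabla_F=P(x)\nabla_x$, where $P$ is a smooth matrix field that equals the tangential projection on $F$. Write $\partial_s=\partial/\partial a_s$.

By (F3), conditionally on $a^*$, the maximum at $x^*$ is almost surely non-degenerate. That is, the Hessian along its stratum $F$ is negative definite, and the derivative normal to each active constraint is non-zero. Given $a^*$, the field $\partial_s\theta(\cdot,a^*)$ is independent of $\theta(\cdot,a^*)$. So if $\dim F>0$, almost surely
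$$\nabla_F\partial_s\theta(x^*,a^*)\ne0\qquad\text{for every }s.\tag{11}$$

If (i) holds and $x^*$ is a corner, non-degeneracy gives (7), and hence (ii). It therefore suffices to work on $\Omega_F=\{x_\infty\in F\}\in\mathscr F_\infty$ for a fixed stratum of positive dimension. On this event (i) holds, and $G_\infty-\theta(\cdot,a^*)$ is constant on $X$.

*Step 1: local form of the values.* By non-degeneracy, there is $\rho>0$ with the following property. If $G,G'$ are within $\rho$ of $G_\infty$ in $C^2$, their maximisers $x,x'$ lie in a small chart of $F$ on which both functions are uniformly strongly concave. Consequently
$$|x-x'|\le C|\nabla_FG'(x)|,\qquad c|\nabla_FG'(x)|^2\le G'(x')-G'(x)\le C|\nabla_FG'(x)|^2.\tag{12}$$
In particular, $\nabla_FG_t(x_t)=0$ for large $t$.

Apply (12) to $G_t$ and $G_t+Zu_{t,z}$ when $|Z|\|u_{t,z}\|_{C^2}\le\rho/2$. Otherwise the gain over $x_t$ is at most $2|Z|\|u_{t,z}\|_{C^2}\le CZ^4\|u_{t,z}\|_{C^2}^4$. Using (5), for large $t$ and all $z$,
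$$c|\nabla_Fu_{t,z}(x_t)|^2\le\mathrm{VoI}_t(z)\le C|\nabla_Fu_{t,z}(x_t)|^2+C\|u_{t,z}\|_{C^2}^4.\tag{13}$$

For a query of $s$, write $m=m_s(t)$ and $\bar r=\bar r_{t,s}$, which tends to an interior point of $A_s$. The predictive law of $r-\bar r$ tends to $N(0,\tau_s^2)$, has bounded second moment, and gives $|r-\bar r|>\sqrt m$ probability $O(e^{-cm})$.

For the remaining $r$, truncation changes the old and new posteriors by $O(e^{-cm})$ in total variation. Their untruncated means differ by $(r-\bar r)/(m+1)$, and their standard deviations by $O(m^{-3/2})$. Coupling them through one normal variable gives, in $C^2$ and uniformly over these $r$,
$$G_{t+1}-G_t=\frac{r-\bar r}{m}\big(\partial_s\mu_\infty(\cdot,a^*)+o(1)\big)+O(m^{-3/2}).$$
Put $B_s=\nabla_F\partial_s\mu_\infty(x^*,a^*)$. By (12), for large $t$,
$$\mathrm{VoI}_t(s)\le Cm_s(t)^{-2},\qquad\text{and}\qquad\mathrm{VoI}_t(s)\ge c\,m_s(t)^{-2}\ \text{ if }B_s\ne0.\tag{14}$$

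*Step 2: enough data are collected.* Let $T_j$ be the first time after the initial actions at which $\lambda_t\le2^{-j}$. These stopping times are finite and tend to infinity, because $0<\lambda_t\to0$. Fix a rational $\varepsilon\in(0,1/2)$.

Let $V_j$ be the trace of the posterior covariance, at time $T_j$, of $\int\nabla_F\theta(x_{T_j},a)\pi_{T_j}(da)$. By (13) and Lemma 1(a),
$$V_j\le C2^{-j(1-\varepsilon)/2}.\tag{15}$$
We claim that
$$\min_sm_s(T_j)\ge2^{j(1/2-\varepsilon)}\qquad\text{for all large }j.\tag{16}$$

Call $j$ an *$s$-stall* if this inequality fails and $s$ attains the minimum. Suppose there are infinitely many $s$-stalls. Then (14) forces $B_s=0$.

Write $m=m_s(T_j)$ and $\xi_j=\sqrt m\,(a^*-\bar r_{T_j})$. Along the stalls, the law of $\xi_j$ given $\mathscr F_{T_j}$ is within $o(1)$ in total variation of a product of centred normals. Their variances are $\tau_i^2m/m_i(T_j)\le\tau_i^2$, with equality for $i=s$. So every neighbourhood of the unit vector $\mathbf e_s$ has conditional probability bounded away from zero.

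Apply (L) to the events "$j$ is an $s$-stall and $|\xi_j-\mathbf e_s|<\delta$", for rational $\delta>0$. On $\Omega_F$ these events are determined by $\mathscr F_\infty$, since $a^*=\lim\bar r_t$. Hence $\xi_j\to\mathbf e_s$ along a subsequence of stalls, almost surely.

Let $h\in H_0$. By Lemma 3(b), $\nabla_Fh(\cdot,a^*)=0$ on $F$. Taylor expansion about $a^*$ gives, along this subsequence,
$$\sqrt m\int\nabla_Fh(x_{T_j},a)\,\pi_{T_j}(da)\longrightarrow-\nabla_F\partial_sh(x^*,a^*).$$
By (2) and (15), the left side has norm at most $\sqrt{mV_j}\,\sup_t\|h\|_t\le C2^{-j\varepsilon/4}$. The limit is therefore zero for every $h\in H_0$. Lemma 3(a) and (11) give $B_s=\nabla_F\partial_s\theta(x^*,a^*)\ne0$. This contradiction proves (16).

*Step 3: accuracy after $T_j$.* On the whole probability space, define for $t\ge T_j$
$$M_t=\nabla_F(G_t-G_{T_j})(x_{T_j}),\qquad W_j=\mathbb E_{T_j}\big|\nabla_F\theta(x_{T_j},a^*)-\nabla_FG_{T_j}(x_{T_j})\big|^2.$$
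Then $M_t$ is a martingale with $\mathbb E_{T_j}|M_t|^2\le W_j$. Let $u_t=u_{t,z}$ if BICO simulates at $z$ at time $t$, and let $u_t=0$ if it queries. Put
$$Q_j=\sup_{t\ge T_j}|M_t|^2+\sum_{t\ge T_j}|\nabla_Fu_t(x_{T_j})|^2.$$
Doob's inequality and orthogonality of increments give $\mathbb E_{T_j}Q_j\le5W_j$. By Markov's inequality and Borel–Cantelli, $Q_j\le j^2W_j$ for all large $j$.

Posterior independence of $\theta$ and $a^*$ gives
$$W_j\le2V_j+C\,\mathbb E_{T_j}\|\theta\|_{C^2}^2\sum_s\mathrm{Var}_{T_j}(a_s^*).$$
The martingale $\mathbb E_t\|\theta\|_{C^2}^2$ converges, so it is bounded along the path. On $\Omega_F$, (15) and (16) therefore yield
$$Q_j\le Cj^22^{-j(1/2-\varepsilon)}.\tag{17}$$

By (12), $|x_t-x_{T_j}|^2\le CQ_j$ for all $t\ge T_j$, and so $|x_t-x^*|^2\le CQ_j$. Moreover $\sum_t\|u_t\|_{C^2}^2<\infty$ almost surely, because $G_t$ is an $L^2$-bounded martingale in a Sobolev Hilbert space that embeds in $C^2$. Since $x_t\in F$ and $x^*$ is a critical point on $F$, we obtain
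$$\sup_{t\ge T_j}OC(x_t)\le CQ_j,\qquad\sum_{t\ge T_j}|\nabla_Fu_t(x_t)|^2\le CQ_j.\tag{18}$$

*Step 4: counting actions.* Every action at a time in $[T_j,T_{j+1})$ has value above $2^{-j-1}$.

- By (14), at most $C2^{j/2}$ of these actions are queries.
- By square summability, at most $C2^{j/2}$ are simulations with $\|u_t\|_{C^2}^4\ge c2^{-j}$.
- By (13), the rest have $|\nabla_Fu_t(x_t)|^2\ge c2^{-j}$. By (18), there are at most $C2^jQ_j$ of them.

Summing and using (17) gives $T_{j+1}\le Cj^22^{j(1/2+\varepsilon)}$. For $T_j\le t<T_{j+1}$ we also have $OC(x_t)\le Cj^22^{-j(1/2-\varepsilon)}$ and $m_s(t)\ge2^{j(1/2-\varepsilon)}$. As $\varepsilon$ is arbitrary, the stated rates follow.

*Step 5: the lower bound.* Consider any algorithm. Let $\mathscr G_t$ be generated by $\theta$, all simulation noise, any internal randomisation, and the first $t$ observations of every source. Let $\tilde r_t$ be the vector of means of these observations. The recommendation $x_t$ is $\mathscr G_t$-measurable, and $a^*$ is $\mathscr G_\infty$-measurable.

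Let $x^*(a)$ be a measurable choice of maximiser of $\theta(\cdot,a)$. Of the two points $\tilde r_t\pm\mathbf e_1/\sqrt t$, let $a_t$ be one for which $x^*(a_t)$ is farthest from $x_t$. The posterior of $a^*$ given $\mathscr G_t$ is a truncated normal with location $\tilde r_t$ and scale of order $t^{-1/2}$. So (L) gives $\liminf\sqrt t\,|a^*-a_t|=0$.

Suppose $x^*$ is not a corner. Non-degeneracy, (11) and the implicit function theorem show that $x^*(\cdot)$ is $C^1$ near $a^*$, with $\partial_1x^*(a^*)\ne0$. Hence $|x_t-x^*(a_t)|\ge c/\sqrt t$ for large $t$, and $|x_t-x^*|\ge c/(2\sqrt t)$ infinitely often. Uniqueness and non-degeneracy also give $OC(x)\ge c|x-x^*|^2$ on $X$, which completes the proof. ∎
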